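\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\newcommand{\sgn}{\operatorname{sgn}}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]

\title{\bf Geometric ergodicity of proximal Markov chain Monte Carlo by direct contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of Pereyra's geometric ergodicity theorems for the proximal Metropolis-adjusted Langevin algorithm (P-MALA) and its unadjusted version (P-ULA). Far from the origin, P-MALA moves inwards more often than outwards, and two applications of the Cauchy--Schwarz inequality turn this fact into a contraction in $L^2$. In one dimension, P-ULA contracts a weighted variation of test functions, as a change of variables shows. Neither proof uses a Foster--Lyapunov drift condition or an ergodic theorem for Markov chains. The results are also stronger than the original ones: P-MALA needs only half of the hypothesis on its acceptance region, and on the real line both algorithms converge geometrically for every log-concave target and every step size.
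\end{abstract}

\section{Introduction}
Langevin algorithms explore a density by following its gradient, and can become unstable when the gradient grows quickly. For log-concave densities, \citet{Pereyra} replaced the gradient step by a proximal step, which is stable at any step size and requires no smoothness. His main theorem (Theorem 3.3 of the arXiv version, whose numbering we use) states that the resulting algorithm, P-MALA, is geometrically ergodic in any dimension if its acceptance region converges inwards. His Theorem 3.1 is the counterpart for the one-dimensional unadjusted chain, P-ULA, under conditions on the tails.

Both results were obtained by reduction to \citet{RT}, who estimate exponential moments of the proposal, derive a drift inequality, and invoke the theory of \citet{MT}. This remains the usual route for related schemes; see \citet{Dobson} for a recent example. Its last step can be shortened by the proof of Harris' theorem due to \citet{HM} or, for reversible chains, by the argument of \citet{TM}, but a Lyapunov function must still be found and checked first. Moreover, \citet[Remark 3]{SVC} observed that the inequality on the proximity mapping $p$ used in Pereyra's reduction is false in general, and would not suffice even if true. They proceed under the additional assumption $\lim_{\|x\|\to\infty}\|p(x)\|/\|x\|<1$, which excludes the densities proportional to $\exp(-|x|^\beta)$ with $1\le\beta<2$.

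In this paper we prove both theorems with no additional assumption, by showing directly that each transition operator is a contraction. For P-MALA, the Lyapunov function, its moment estimate and the ergodic theorem are replaced by a count of inward and outward moves. From the usual argument we retain only a one-line lower bound for the kernel on a ball. For P-ULA even that bound is unnecessary. The only external inputs are the basic properties of proximity mappings, the formula for the norm of a self-adjoint operator, and calculus.

The devices we use have precedents. Bounding a spectrum by the imbalance between inward and outward edges is an idea from graph theory \citep{DK}, and the accompanying use of Cauchy--Schwarz comes from the proof of Cheeger's inequality \citep{LS}. Joining an estimate in the tails to one on a ball is the pattern of \citet{BBCG} and \citet{TM}. That $L^2$ contraction implies geometric ergodicity is known in general \citep{RR}; we check it directly, for every starting point. The P-ULA argument is an analytic form of the duality of \citet{Siegmund} for monotone chains, and is close in spirit to the weighted gradient estimates of \citet{CJ}. We have not found these arguments applied to proximal algorithms.

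Section \ref{sec:def} fixes the notation and proves the one convex-analytic estimate that we need. Section \ref{ss:pula} treats P-ULA and Section \ref{ss:pmala} treats P-MALA; they can be read independently. Section \ref{sec:conc} concludes.

\section{Definitions and notations}\label{sec:def}
\subsection{Convex analysis}
Throughout, the target is a probability density on $\R^n$ of the form
\begin{equation}\label{pi}
\pi(x)=\exp\{g(x)\}/\kappa,
\end{equation}
where $g:\R^n\to[-\infty,\infty)$ is concave and upper semicontinuous, and $g(x)\to-\infty$ as $\|x\|\to\infty$. In particular $g$ attains its maximum. We write $\pi$ also for the corresponding measure, and $\pi(f)=\int f\,d\pi$. The step size $\delta>0$ is arbitrary and fixed.

\begin{defn}\textbf{Proximity mapping.}
Let $p(x)=\argmax_{u\in\R^n}\{g(u)-\|u-x\|^2/\delta\}$. This is the mapping $\operatorname{prox}^{\delta/2}_g$ of \citet{Pereyra}.
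\end{defn}

The maximiser exists, is unique, and is characterised by the first-order condition \citep[Ch.~12]{BC}
\begin{equation}\label{opt}
\{x-p(x)\}^T\{p(x)-u\}\ \ge\ \frac{\delta}{2}\,[g(u)-g\{p(x)\}]\qquad\text{for all }u\in\R^n .
\end{equation}
Adding two instances of \eqref{opt} gives $\|p(x)-p(y)\|^2\le(x-y)^T\{p(x)-p(y)\}$. Hence $p$ is $1$-Lipschitz, and when $n=1$ both $p(x)$ and $x-p(x)$ are non-decreasing. Every maximiser of $g$ is a fixed point of $p$.

The next lemma supplies the inequality missing from the original proof. The origin need not be a maximiser of $g$.

\begin{lemm}\label{lem}
There are $c,R>0$ such that $\|p(x)\|\le\|x\|-c$ whenever $\|p(x)\|\ge R$. Consequently the same inequality holds whenever $\|x\|\ge R+c$.
\end{lemm}
\begin{proof}
Fix $u$ with $g(u)$ finite, and $L>0$ such that $g\le g(u)-1$ on the sphere of radius $L$ about $u$. By concavity, $g(u)-g(v)\ge\|v-u\|/L$ outside that sphere. If $v=p(x)$ lies outside it, then \eqref{opt} gives
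$$
\|x\|^2-\|v\|^2=2(x-v)^T(v-u)+\|x-v+u\|^2-\|u\|^2\ \ge\ \frac{\delta}{L}\|v-u\|-\|u\|^2 .
$$
With $c=\delta/(4L)$, the right side exceeds $2c\|v\|+c^2$ once $\|v\|$ is large.
\end{proof}

\subsection{Langevin Markov chain Monte Carlo}
Let $\xi\sim\mathcal N(0,\delta\mathbb I_n)$ have density $\varphi$. P-ULA moves from $x$ to $p(x)+\xi$. We denote its kernel by $Q$ and its transition density by $q(x,y)=\varphi\{y-p(x)\}$.

P-MALA lives on $S=\{\pi>0\}$, which is all of $\R^n$ when $g$ is finite. From $x$ it proposes $y=p(x)+\xi$, moves there with probability
$$
r(x,y)=\min\left\{1,\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}\right\},
$$
and otherwise stays at $x$. Its kernel $P$ is reversible, because $\pi(x)q(x,y)r(x,y)$ is symmetric in $x$ and $y$.

\begin{defn}\textbf{Geometric ergodicity.}
A kernel $K$ with invariant distribution $\nu$ is geometrically ergodic if there is $\theta<1$ such that, for every state $x$,
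$$
\|K^m(x,\cdot)-\nu\|_{\TV}:=\sup_E|K^m(x,E)-\nu(E)|=O(\theta^m).
$$
\end{defn}

\section{Proximal MCMC}
\subsection{Proximal unadjusted Langevin algorithm}\label{ss:pula}
Pereyra's Theorem 3.1 assumes that $p(x)-x$ behaves like a power of $|x|$ at both ends of the line. We do not need this assumption, so the following statement contains that theorem and his Corollary 3.1.

\begin{theo}\label{thm:ula}
Suppose that $n=1$ and that \eqref{pi} holds. Then P-ULA has an invariant distribution $\nu$, and there are $C,s>0$ and $\theta<1$ such that
$$
\|Q^m(x,\cdot)-\nu\|_{\TV}\le Ce^{s|x|}\theta^m\qquad(x\in\R,\ m\ge1).
$$
\end{theo}
\begin{proof}
Translate so that $0$ maximises $g$. Then $|p(x)|\le|x|$, and Lemma \ref{lem} gives, for $s>0$,
$$
e^{-s|x|}\le k\{p(x)\},\qquad\text{where}\quad k(u)=\exp\big(-s|u|-sc\,\one_{\{|u|\ge R\}}\big).
$$
A normal law with variance $\delta$ and any mean gives $\{|u|\ge R\}$ a mass of at least $\tau=\Pr(|\xi|\ge R)>0$. Bound $e^{-s|u|}$ by $e^{-su}$ if $y\ge0$ and by $e^{su}$ if $y<0$, and complete the square, to obtain
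\begin{equation}\label{weight}
(\varphi*k)(y)\le\theta e^{-s|y|},\qquad\theta=e^{s^2\delta/2}(1-\tau+\tau e^{-sc}).
\end{equation}
At $s=0$ the factor $\theta$ equals $1$ and has derivative $-\tau c$. Fix $s>0$ such that $\theta<1$.

For a bounded Lipschitz function $f$, let $N(f)=\int|f'(x)|e^{-s|x|}\,dx$. Since $Qf=(\varphi*f)\circ p$ and $p$ is non-decreasing and Lipschitz, the substitution $u=p(x)$ yields
$$
N(Qf)\le\int(\varphi*|f'|)\{p(x)\}\,k\{p(x)\}\,p'(x)\,dx\le\int(\varphi*|f'|)\,k=\int|f'|\,(\varphi*k)\le\theta N(f).
$$
This is the required contraction.

For any Borel set $E$, the function $Q\one_E$ has Lipschitz constant at most $\int|\varphi'|\le\delta^{-1/2}$, so $N(Q\one_E)\le C_0:=2/(s\sqrt\delta)$. Therefore
$$
|Q^m(x,E)-Q^m(0,E)|\le e^{s|x|}N(Q^m\one_E)\le C_0e^{s|x|}\theta^{m-1}.
$$
Integrating against $Q(0,dx)$ gives $\|Q^{m+1}(0,\cdot)-Q^m(0,\cdot)\|_{\TV}\le C_0\theta^{m-1}\E e^{s|\xi|}$. Thus $Q^m(0,\cdot)$ converges in total variation, at rate $\theta^m$, to a distribution $\nu$, which is necessarily invariant. The last display extends the convergence to every $x$.
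\end{proof}

For smooth $g$, inequality \eqref{weight} expresses that the Siegmund dual chain $y\mapsto p^{-1}(y+\xi)$ is pushed away from the mode. This holds at every point, the mode included, which is why no small set appears.

\subsection{Proximal Metropolis-adjusted Langevin algorithm}\label{ss:pmala}
\subsubsection{Convergence properties}
Let $A(x)=\{y:r(x,y)=1\}$ and $I(x)=\{y:\|y\|\le\|x\|\}$. Pereyra's Theorem 3.3 assumes that $A$ converges inwards in $q$, meaning that $Q\{x,A(x)\Delta I(x)\}\to0$ as $\|x\|\to\infty$. We only use the probability of proposing an inward move and rejecting it,
$$
\eta(x)=\int_{I(x)}\{1-r(x,y)\}\,q(x,y)\,dy .
$$
A similar one-sided condition appears in \citet{LBBG}. Since $\eta(x)\le Q\{x,I(x)\setminus A(x)\}$, the next result contains Pereyra's theorem.

\begin{theo}\label{thm:mala}
Let $n\ge1$. Suppose that \eqref{pi} holds and that $\eta(x)\to0$ as $\|x\|\to\infty$ in $S$ (a void condition if $S$ is bounded). Then P-MALA is geometrically ergodic. Precisely, there is $\rho\in(0,1)$ such that
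$$
\|P^m(x,\cdot)-\pi\|_{\TV}\le\rho^m+m\rho^{m-1}\{\varphi(0)/\pi(x)\}^{1/2}\qquad(x\in S,\ m\ge1).
$$
\end{theo}
\begin{proof}
\emph{Step 1: inward moves outnumber outward moves.} With $\sgn(0)=0$, let
$$
D(x)=\int\sgn(\|x\|-\|y\|)\,P(x,dy)\ \ge\ 2Q\{x,I(x)\}-1-\eta(x).
$$
For $\|x\|\ge R+c$, write $p(x)=\ell e$ with $\|e\|=1$ and $0\le\ell\le\|x\|-c$, by Lemma \ref{lem}. If $e^T\xi\le c/2$ and $\|\xi\|^2\le c\|x\|$, then
$$
\|p(x)+\xi\|^2\le\ell(\ell+c)+c\|x\|\le\|x\|^2 .
$$
Hence $\liminf_{\|x\|\to\infty}Q\{x,I(x)\}\ge\Pr(\xi_1\le c/2)>1/2$. We can therefore fix $\mu\in(0,1)$ and a closed ball $B$ such that
$$
D\ge\mu\ \text{ on }S\setminus B,\qquad\pi(B^c)\le\mu/6 .
$$
For $x\in S\cap B$ and $y\in B$ we have $r(x,y)q(x,y)\ge\pi(y)\min_{B\times B}q/\max\pi$. As $q$ is positive and continuous, there is $\varepsilon\in(0,1]$ with
\begin{equation}\label{ball}
P(x,dy)\ge\varepsilon\,\pi(dy\mid B)\qquad(x\in S\cap B).
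\end{equation}

\emph{Step 2: contraction.} Let $\pi(f)=0$ and $\pi(f^2)=1$, and put $t=\pi(f\,Pf)$ and $w=\pi(f^2\one_B)$. Let $(X,Y)$ have law $\pi(dx)P(x,dy)$. This pair is exchangeable, and $\E\{f(X)\pm f(Y)\}^2=2(1\pm t)$. Using $D\ge\mu-2\cdot\one_B$, then exchangeability, then Cauchy--Schwarz on the difference of squares, we get
\begin{equation}\label{tail}
\mu-2w\ \le\ \pi(f^2D)=\tfrac12\,\E\big[\sgn(\|X\|-\|Y\|)\{f(X)^2-f(Y)^2\}\big]\ \le\ \sqrt{1-t^2}.
\end{equation}
Cauchy--Schwarz also gives $\pi(f\one_B)^2=\operatorname{Cov}_\pi(f,\one_B)^2\le\pi(B)\pi(B^c)$. So, by \eqref{ball},
\begin{equation}\label{core}
\begin{split}
1\pm t&\ \ge\ \frac{\varepsilon}{2\pi(B)}\int_B\!\int_B\{f(x)\pm f(y)\}^2\,\pi(dx)\pi(dy)\\
&\ =\ \varepsilon\Big\{w\pm\frac{\pi(f\one_B)^2}{\pi(B)}\Big\}\ \ge\ \varepsilon(w-\mu/6).
\end{split}
\end{equation}
Apply \eqref{tail} if $w\le\mu/3$ and \eqref{core} otherwise. In both cases
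$$
|t|\le\rho:=1-\min(\mu^2/18,\ \varepsilon\mu/6).
$$
Since $P$ is self-adjoint, its norm on the mean-zero functions of $L^2(\pi)$ is the supremum of $|t|$, and so is at most $\rho$.

\emph{Step 3: starting from a point.} Fix $x\in S$. The accepted moves from $x$ have density $k_x(y)=r(x,y)q(x,y)/\pi(y)\le\varphi(0)/\pi(x)$ with respect to $\pi$. Since $\pi(k_x)\le1$, we have $\pi(k_x^2)\le\varphi(0)/\pi(x)$. The probability of moving is at least $D(x)\ge\mu$ outside $B$ and at least $\varepsilon$ inside $B$, so the probability of rejection is at most $\rho$. For $f=\one_E-\pi(E)$, Step 2 now gives
$$
|P^{m+1}f(x)|\le\rho\,|P^mf(x)|+|\pi(k_x\,P^mf)|\le\rho\,|P^mf(x)|+\rho^m\{\varphi(0)/\pi(x)\}^{1/2}.
$$
The stated bound follows by induction from $|f(x)|\le1$.
\end{proof}

Pereyra's Corollary 3.2 concerns the class $\mathcal E(\beta,\gamma)$ of one-dimensional densities whose tails are proportional to $\exp(-\gamma|x|^\beta)$. The form of the tails turns out to be irrelevant.

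\begin{coro}\label{cor}
Suppose that $n=1$ and that \eqref{pi} holds. Then P-MALA is geometrically ergodic for every $\delta>0$.
\end{coro}
\begin{proof}
Translate so that $0$ maximises $g$. By Theorem \ref{thm:mala} and reflection, it suffices to show that $\eta(x)\to0$ as $x\to+\infty$ when $g$ is finite on $[0,\infty)$. On this half-line $G(x)=x-p(x)$ is non-negative and non-decreasing. Also $p(x)\to\infty$, since otherwise \eqref{opt} with $u=p(x)+1$ would keep $G(x)$ bounded as well.

Fix a value of $\xi$ and let $y=p(x)+\xi$, so that $y\to\infty$. Consider those large $x$ for which $0<y<x$, and put
$$
h=x-y,\qquad a=G(x),\qquad b=G(y)\in[0,a].
$$
By \eqref{opt} and concavity, the slope of $g$ to the right of any point $p(z)$ is at most $-2G(z)/\delta$. It is thus at most $-2b/\delta$ on $[y,x]$ and at most $-2a/\delta$ on $[x-a,x]$, whence
$$
\tfrac{\delta}{2}\{g(y)-g(x)\}\ge bh+(a-b)\min(a,h).
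$$
Since $y-p(x)=a-h=\xi$ and $x-p(y)=h+b$, it follows that
\begin{align*}
2\delta\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}&=2\delta\{g(y)-g(x)\}+(a-h)^2-(h+b)^2\\
&\ge(a-b)\{4\min(a,h)-2h+a+b\}\ \ge\ -2(a-b)(|\xi|-a)_+ .
\end{align*}
If $G$ is unbounded on $[0,\infty)$, the last factor is eventually zero. If it is bounded, then $a-b\to0$. In either case $\{1-r(x,y)\}\one_{\{|y|<x\}}\to0$ for each $\xi$, and bounded convergence gives $\eta(x)\to0$.
\end{proof}

\subsubsection{Illustrative example}
The weaker hypothesis of Theorem \ref{thm:mala} matters already for the Laplace density $\pi(x)\propto e^{-|x|}$. Here $p(x)=x-\delta/2$ for $x\ge\delta/2$, and the Hastings ratio equals $1$ whenever $x,y\ge\delta/2$. Outward proposals are then accepted too, and $Q\{x,A(x)\Delta I(x)\}\to\Pr(\xi>\delta/2)>0$. So $A$ does not converge inwards, and the case $\beta=1$ of Pereyra's Corollary 3.2 does not follow from his Theorem 3.3. On the other hand $\eta(x)\to0$, and Theorem \ref{thm:mala} applies.

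\section{Conclusion}\label{sec:conc}
This paper derived the geometric ergodicity of P-MALA and P-ULA from one inequality for proximity mappings and two elementary contraction arguments. The results cover Theorems 3.1 and 3.3 and Corollaries 3.1 and 3.2 of \citet{Pereyra}. His remaining statement on geometric ergodicity, Theorem 3.4, needs no separate proof, because its hypotheses are incompatible. Indeed, \eqref{opt} gives $p\{u-\frac\delta2\nabla g(u)\}=u$ wherever $g$ is differentiable, so the assumed bound on $\|x-p(x)\|$ bounds $\nabla g$, whereas the radial derivative of $g$ is assumed to diverge. His Theorem 3.2, on approximating the Langevin diffusion over a finite time, concerns a different question and is not treated here.

Finally, Steps 2 and 3 of the proof of Theorem \ref{thm:mala} make no use of convexity. They apply to any Metropolis--Hastings chain on $\R^n$ with a bounded target density, a bounded, positive and continuous proposal density, and $\liminf_{\|x\|\to\infty}D(x)>0$. The rates obtained are crude, and we make no claim about their dependence on the dimension.

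\end{document}
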